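# The Nonlinear Bilevel Programming Problem: Essential Multipliers and Optimality Conditions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimality conditions for the bilevel programming problem (BLPP) that rest on the marginal function are only as sharp as the set of second level multipliers they use. We single out a set of *essential* multipliers by a condition on first and second derivatives. The second level is assumed to have $C^2$ data, inequality constraints, and solutions interior to a fixed compact set. We prove a Fritz John rule that uses essential multipliers only. It needs no second level constraint qualification, and it holds if the problem is partially calm or the second level solution under study is isolated.

Two converses follow for a residual set of second level data, in any dimensions. First, the essential multipliers generate exactly the limiting normal cone to the epigraph of the marginal function, at every parameter with interior solutions. Second, if the second level solution under study is nondegenerate and no first level constraint is active, the rule holds if and only if there is no stably feasible descent direction. The other second level solutions may be degenerate. In contrast, the second-order multipliers used by Chen and Florian overestimate the generalized gradient, at some parameter, for a nonempty open set of data.

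**Keywords:** bilevel programming; marginal function; second-order multipliers; genericity; nondifferentiable optimization.

## RÉSUMÉ

Nous définissons des multiplicateurs *essentiels* pour un deuxième niveau de classe $C^2$, à contraintes d'inégalité, dont les solutions sont intérieures à un compact fixé. Ils suffisent à une règle de Fritz John lorsque le problème est partiellement calme ou que la solution considérée du deuxième niveau est isolée. Pour un ensemble résiduel de données, ils engendrent exactement le cône normal limite à l'épigraphe de la fonction marginale. Si de plus cette solution est non dégénérée et qu'aucune contrainte du premier niveau n'est active, la règle équivaut à l'absence de direction de descente stablement réalisable.

**Mots-clés:** programmation bi-niveau; fonction marginale; multiplicateurs du second ordre; généricité.

## 1 Introduction

In the bilevel programming problem (BLPP), a first level decision $x$ is judged together with an optimal reaction $y$ of a second level:

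$$
(P1)\qquad \min_{x,y} F(x,y)\quad s.t.\quad l(x,y)\le 0,\quad y\in\arg\min_{z\in Y}\{f(x,z)\mid g(x,z)\le 0\}.
$$

Chen and Florian (1991) express the optimality of $y$ by $f(x,y)=v(x)$, where $v$ is the marginal function of the second level. Their Theorem 2 gives, with $l$ omitted, the necessary condition

$$
\nabla F+\alpha\,[\nabla f-(\xi,0)]+\theta^T\nabla g=0,\qquad \xi\in\partial v(x_0). \tag{1}
$$

They assume a constraint qualification for the single level problem and the absence of singular second-order multipliers. They estimate $\partial v$ through the second-order multiplier set $\Pi^2$ of Rockafellar (1984).

The first assumption has been studied at length. Ye and Zhu (1995) show that the Mangasarian-Fromovitz qualification always fails for the single level problem, and they introduce partial calmness. Dempe, Dutta and Mordukhovich (2007) refine the resulting conditions. Ye and Zhu (2010) weaken partial calmness by adding the second level optimality conditions as constraints. Bai and Ye (2022a) and Bai et al. (2026) give directional conditions. For scalar $x$, Jongen and Shikhman (2012) describe the generic feasible region, and Ke et al. (2022) prove generic partial calmness of the combined formulation.

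The set $\partial v$ is usually replaced by an upper estimate. The estimate of Gauvin and Dubeau (1982) uses all multipliers. It has been reduced by second-order conditions (Rockafellar, 1984), by sign conditions along sequences (Guo et al., 2014) and by directional conditions (Bai and Ye, 2022b; Mao and Ye, 2026). Multiplier estimates can contain vectors that are not generalized gradients; see Bolte, Pauwels and Traoré (2026). The exact formulae known to us assume convexity, unique multipliers or regular behaviour of the solutions, or else involve limits of multipliers of perturbed problems (Rockafellar, 1982).

This paper determines which multipliers are needed. We call them essential. For $C^2$ second level data with solutions interior to $Y$, the results are as follows.

- Essential multipliers suffice to estimate the normals to the epigraph of $v$ (Theorem 1). For generic data the estimate is an equality at *every* such parameter, in all dimensions (Theorem 2). With $\Pi^2$, equality fails on an open set of data.
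- A local solution of the BLPP satisfies a Fritz John rule with essential multipliers, under partial calmness or when its second level solution is isolated (Theorem 3). No second level qualification is needed.
- Suppose the second level solution under study is nondegenerate and no first level constraint is active. For generic second level data and every $F$, the rule is then *equivalent* to the absence of stably feasible descent directions, and the cone of stably feasible directions is found exactly (Theorem 4).

Section 2 defines the multiplier sets. Section 3 treats the marginal function, and Section 4 the optimality conditions. Section 5 discusses two special classes, and Section 6 concludes.

## 2 Preliminaries and Multiplier Sets

Let $x\in\mathbf R^n$ and let $Y\subset\mathbf R^m$ be compact. The functions $F$ and $l$ are $C^1$. The functions $g_0:=f,g_1,\dots,g_q$ are $C^2$ on $\mathbf R^n\times\mathbf R^m$ and are called the *data*. Put

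$$
Y(x)=\{y\in Y\mid g_i(x,y)\le0,\ i\ge1\},\qquad v(x)=\inf_{Y(x)}f(x,\cdot),\qquad O(x)=\arg\min_{Y(x)}f(x,\cdot).
$$

We call $x$ *admissible* if $\emptyset\ne O(x)\subset\operatorname{int}Y$. Thus every constraint that can bind must be listed among the $g_i$.

For $w=(x,t)$, let $G_0(w,y)=f(x,y)-t$ and $G_i(w,y)=g_i(x,y)$ for $i\ge1$. The epigraph of $v$ is the closed set

$$
E=\{w\mid G(w,y)\le0\text{ for some }y\in Y\}.
$$

Vector inequalities, including strict ones, are componentwise, and $e$ denotes a vector of ones.

A vector $\zeta$ is a *regular normal* to $E$ at $w$ if $\zeta\cdot(w'-w)\le o(|w'-w|)$ for $w'\in E$. The *limiting normal cone* $N_E(w)$ consists of the limits of regular normals at points tending to $w$. The symbol $\partial v$ denotes Clarke's generalized gradient. We use three facts from Rockafellar and Wets (1998, 6.18, 8.9, 8.15, 8.49, 9.13).

- **(F1)** Each element of $N_E(w)$ is a limit of proximal normals $\zeta'$ at points $w'\to w$. Here "proximal" means that $w'$ is the only point of $E$ nearest to $w'+\rho\zeta'$, for some $\rho>0$.
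- **(F2)** If $v(x)$ is finite, $v$ is Lipschitz near $x$ if and only if $N_E(x,v(x))$ contains no $(\xi,0)$ with $\xi\ne0$. In that case $\partial v(x)=\operatorname{co}\{\xi\mid(\xi,-1)\in N_E(x,v(x))\}$.
- **(F3)** If $\mathcal C$ is compact and convex, $T$ is a closed cone, and $\max_{c\in\mathcal C}c\cdot d\ge0$ for all $d\in T$, then $0\in\mathcal C+N_T(0)$.

Let $x$ be admissible and $y\in O(x)$. Let $I=I(x,y)$ consist of $0$ and the indices of the active constraints, and put $p=|I|$. Let $J$ be the matrix with rows $\nabla_yg_i(x,y)$, $i\in I$, and let $H(z)=(z^T\nabla^2_{yy}g_i(x,y)z)_{i\in I}$. Define

$$
\Lambda=\{\pi\ge0\mid J^T\pi=0,\ e\cdot\pi=1\},\qquad K=\ker J,\qquad W=\{\omega\mid J^T\omega=0,\ e\cdot\omega=0\}.
$$

The set $\Lambda$ of Fritz John multipliers is nonempty, so $\delta:=\dim W=p-1-\operatorname{rank}J$. Vectors indexed by $I$ are extended by zeros when convenient. A multiplier is *singular* if $\pi_0=0$. We write

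$$
L(x,y;\pi)=\sum_{i\in I}\pi_ig_i(x,y),\qquad \nu(x,y;\pi)=(\nabla_xL(x,y;\pi),-\pi_0)=\sum_{i\in I}\pi_i\nabla_wG_i .
$$

**Definition 1** *A multiplier $\pi\in\Lambda$ is* essential *if for every $\epsilon>0$ there is a linear map $B:K\to W$ such that, for every $z\in K$:*

- **(E1)** *if $Bz=0$, then $\pi\cdot H(z)\ge-\epsilon|z|^2$;*
- **(E2)** *some $\omega\in W$ satisfies $\ \omega\cdot Bz=0$, $\ \pi+\omega\ge-\epsilon e$, and $\ (\pi+\omega)\cdot H(z)\ge-\epsilon|z|^2$.*

*The set of essential multipliers is denoted by $\Pi^e(x,y)$.*

The classical second-order necessary condition provides, for each $z\in K$, a multiplier with nonnegative curvature along $z$. Condition (E2) asks, up to $\epsilon$, that it lie on a hyperplane through $\pi$ whose normal depends linearly on $z$.

If $\pi\cdot H\ge0$ on $K$, then $\pi$ is essential: take $B=0$ and $\omega=0$. For $\delta\le1$ the converse holds, since $Bz\neq0$ then forces $\omega=0$.

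To retain the earlier refinements, let $\Pi^*(x,y)$ be the set of $\pi\in\Pi^e(x,y)$ for which some sequence $(x_k,y_k)\to(x,y)$ has two properties:

- $g_i(x_k,y_k)>0$ whenever $i\ge1$ and $\pi_i>0$;
- the subspaces $\{d\mid\nabla_yg_i(x_k,y_k)\cdot d=0,\ i\in I\setminus\{0\}\}$ converge to a subspace on which $\pi\cdot H\ge0$.

The first is the sign condition of Bertsekas and Ozdaglar (2002). The second is Rockafellar's condition defining $\Pi^2$ and its singular counterpart $\Pi^2_0$.

Finally, $\pi\in\Lambda$ is *strict* if $\pi_i>0$ for all $i\in I$ and $\pi\cdot H$ is positive definite on $K$. Consider a tuple $(x;y_1,\pi^1;\dots;y_s,\pi^s)$ with $x$ admissible and distinct $y_j\in O(x)$. It is an *essential configuration* if each $\pi^j\in\Pi^e(x,y_j)$. It is a *strict configuration* if each $\pi^j$ is strict and $O(x)=\{y_1,\dots,y_s\}$.

## 3 Generalized Differentiability of the Marginal Function $v(x)$

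The first lemma extracts Definition 1 from the optimality of nearby points on a ball of fixed size.

**Lemma 1** *Let $x$ be admissible, $y\in O(x)$, and let $V$ be a closed ball centred at $y$. Let maps $G^k:V\to\mathbf R^I$ converge in $C^2$ to $G_I(x,v(x),\cdot)$. Let $y_k\to y$ and $J_k=\nabla G^k(y_k)$. Let $\pi^k\to\pi$ with $\pi^k\ge0$ and $e\cdot\pi^k=1$. Suppose that*

*(A) $J_k^T\pi^k=0$, and $\sum_i\pi_i^k\nabla^2G_i^k(y_k)$ is positive semidefinite on $\ker J_k$;*

*(B) no $y'\in V$ satisfies $G^k(y')<G^k(y_k)$.*

*Then $\pi\in\Pi^e(x,y)$.*

**Proof.** Clearly $\pi\in\Lambda$. The norm $\eta_k$ of the restriction of $J_k$ to $K$ tends to zero. There is $c>0$ such that $|J_kd|\ge c|d|$ on $K^\perp$ for large $k$.

Since $\pi\cdot e=1$, we have $e\notin\operatorname{Im}J$. Hence the subspaces $W_k=(J_kK^\perp+\mathbf Re)^\perp$ converge to $W$. For large $k$ the orthogonal projections $R_k:W\to W_k$ are isomorphisms, and they converge to the identity. Define $B_k:K\to W$ by

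$$
\omega\cdot B_kz=(R_k\omega)\cdot J_kz\qquad(\omega\in W).
$$

Fix $\epsilon>0$. We show that $B_k$ satisfies (E1) and (E2) for large $k$. It suffices to consider unit vectors $z\in K$, and all estimates below are uniform in $z$.

If $B_kz=0$, then $J_k(z+d)=\tau e$ for some $d\in K^\perp$ and $\tau\in\mathbf R$. Multiplication by $\pi^k$ gives $\tau=0$, so $|d|\le\eta_k/c$. Applying (A) to $z+d$ gives $\pi\cdot H(z)\ge-o(1)$. This proves (E1).

For (E2), consider the uniformly bounded polytopes $\Lambda_k=\{\lambda\in\pi^k+W_k\mid\lambda\ge-\frac\epsilon2e\}$ and put

$$
\phi_k(z,\sigma)=\max_{\lambda\in\Lambda_k}\lambda\cdot(\sigma J_kz+H(z)).
$$

We claim that there is $\sigma_0$ such that $\phi_k(z,\sigma)\ge-\epsilon/4$ for all large $k$ and all $|\sigma|\ge\sigma_0$.

Otherwise the inequality fails along a sequence of triples $(k,z,\sigma)$ with $k\to\infty$ and $|\sigma|\to\infty$. Linear programming duality gives $d\in K^\perp$, $u\ge0$ and $\tau$ with

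$$
\sigma J_kz+H(z)+J_kd+u=\tau e,\qquad \tau+\tfrac\epsilon2\,e\cdot u<-\tfrac\epsilon4. \tag{2}
$$

Multiplication by $\pi^k$ shows that $\tau\ge\pi^k\cdot H(z)$. Thus $\tau$ and $u$ are bounded, and $|d|=O(1+|\sigma|\eta_k)$. The step $h=\frac2\sigma z+\frac2{\sigma^2}d$ therefore equals $\frac2\sigma z+o(1/|\sigma|)$. By Taylor's formula and (2),

$$
G^k(y_k+h)-G^k(y_k)=\frac2{\sigma^2}\,(\tau e-u+o(1))<0 .
$$

This contradicts (B) and proves the claim.

The function $\phi_k(z,\cdot)$ has Lipschitz constant $O(\eta_k)$. Hence, for large $k$, $\phi_k(z,\sigma)\ge-\epsilon/2$ for all real $\sigma$. By duality again,

$$
\max\{\lambda\cdot H(z)\mid\lambda\in\Lambda_k,\ \lambda\cdot J_kz=0\}=\inf_\sigma\phi_k(z,\sigma)\ge-\tfrac\epsilon2 .
$$

Write a maximizer as $\lambda=\pi^k+R_k\omega$. Then $\omega\cdot B_kz=0$, and $\pi+\omega-\lambda\to0$ uniformly. This gives (E2). □

**Theorem 1** *Let $x$ be admissible and $0\ne\zeta\in N_E(x,v(x))$. Then there are $y\in O(x)$, $\pi\in\Pi^*(x,y)$ and $\tau\ge0$ such that $\nu(x,y;\pi)=\tau\zeta$.*

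**Proof.** We use the classical penalty method. Let $\zeta'$ be a proximal normal at $w'$, with $\rho$ as in (F1). For $\beta>0$, minimize

$$
\frac1{2\rho}|w-w'-\rho\zeta'|^2+\frac\beta3\sum_{i=0}^q[G_i(w,y)]_+^3
$$

over $\mathbf R^{n+1}\times Y$. Minimizers exist, and the minimum is at most $\rho|\zeta'|^2/2$. As $\beta\to\infty$ they therefore satisfy $[G(w,y)]_+\to0$ and $w\to w'$. Stationarity in $w$ then gives $\sum_i\beta[G_i]_+^2\nabla_wG_i\to\zeta'$.

By (F1) and a diagonal choice, we obtain $\beta_k>0$, $w_k=(x_k,t_k)\to(x,v(x))$ and $y_k\to y\in O(x)$ with the following properties. The point $y_k$ minimizes $\sum_i[G_i(w_k,\cdot)]_+^3$ over $Y$, and

$$
\sum_i\lambda_i^k\nabla_wG_i(w_k,y_k)\to\zeta,\qquad\lambda_i^k=\beta_k[G_i(w_k,y_k)]_+^2. \tag{3}
$$

For large $k$ we have $\lambda^k_i=0$ outside $I=I(x,y)$, and $e\cdot\lambda^k$ is bounded away from zero. Along a subsequence, $\pi^k=\lambda^k/(e\cdot\lambda^k)\to\pi$ and $1/(e\cdot\lambda^k)\to\tau$. Then (3) gives $\nu(x,y;\pi)=\tau\zeta$.

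Since $y_k$ is an interior minimizer,

$$
\sum_i\lambda_i^k\nabla_yG_i=0,\qquad \sum_i\lambda_i^k\nabla^2_{yy}G_i+2\beta_k\sum_i[G_i]_+\nabla_yG_i\nabla_yG_i^T\succeq0 . \tag{4}
$$

This gives (A) for $G^k=G_I(w_k,\cdot)$. Choose a ball $V\subset Y$ about $y$ on which the constraints outside $I$ stay negative for large $k$. A point violating (B) would strictly reduce the penalty, because $\lambda^k\ne0$. Lemma 1 now shows that $\pi$ is essential.

The sign condition follows from (3). Next, let $d$ be orthogonal to $\nabla_yg_i(x_k,y_k)$ for all $i\in I\setminus\{0\}$. Either $[G_0]_+=0$, or the first part of (4) gives $\nabla_yG_0\cdot d=0$. In both cases the last sum in (4) vanishes on $d$. Passing to a convergent subsequence of these subspaces gives $\pi\in\Pi^*(x,y)$. □

The converse needs two lemmas. The first is a form of the usual augmented Lagrangean argument.

**Lemma 2** *If $O(x)=\{y\}\subset\operatorname{int}Y$ and $\pi$ is strict, then $\nu(x,y;\pi)$ is a regular normal to $E$ at $w=(x,v(x))$.*

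**Proof.** By Finsler's lemma, a form that is positive definite on $\ker J$ becomes positive definite when a large multiple of $|Jd|^2$ is added. So, for some $\rho>0$,

$$
\psi(y')=\pi\cdot G_I(w,y')+\rho\,|G_I(w,y')|^2 \tag{5}
$$

has a positive definite Hessian at $y$. Its value and gradient vanish there, so $\psi\ge0$ near $y$.

Let $w_k\to w$ in $E$, and choose $y_k\in Y$ with $G(w_k,y_k)\le0$. Then $y_k\to y$. Put $u_k=-G_I(w_k,y_k)\ge0$ and

$$
b_k=G_I(w_k,y_k)-G_I(w,y_k)=\nabla_wG_I(w,y)(w_k-w)+o(|w_k-w|).
$$

We have

$$
0\le\psi(y_k)\le-\pi\cdot b_k+2\rho|b_k|^2+\big(2\rho|u_k|^2-\pi\cdot u_k\big).
$$

The bracket is eventually nonpositive, since $\pi>0$ and $u_k\to0$. Hence $\nu\cdot(w_k-w)\le o(|w_k-w|)$. □

**Lemma 3** *Let $(x;y_1,\pi^1;\dots;y_s,\pi^s)$ be an essential configuration. There are smooth maps $a^k:\mathbf R^m\to\mathbf R^{q+1}$, tending to zero locally uniformly with all derivatives, and vectors $\pi^{j,k}\to\pi^j$, such that $(x;y_1,\pi^{1,k};\dots;y_s,\pi^{s,k})$ is a strict configuration for the data $g_i+a^k_i$. If $s=1$, the $a_i^k$ can be taken to be polynomials of degree at most two.*

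**Proof.** Write $G(y)=G(x,v(x),y)$ and $M(y)=\max_{0\le i\le q}G_i(y)$. By the definition of $v(x)$, we have $M\ge0$ on $Y$. Fix $\epsilon>0$.

Consider one pair $(y_j,\pi^j)$, drop the index $j$ from the associated objects, and put $d=y-y_j$. Choose $C$, independent of $\epsilon$, such that for $i\in I$

$$
|H_i(z)|\le C|z|^2\quad(z\in\mathbf R^m),\qquad (Jd)_i\le G_i(y)+C|d|^2\quad(y\in Y).
$$

Take $B$ from Definition 1, and let $P$ be the orthogonal projection onto $K$. Set

$$
\hat\pi=\frac{\pi+\epsilon e}{1+p\epsilon},\qquad \kappa=(1+pC)\epsilon,\qquad \vartheta_j(y)=-\hat\pi\cdot Jd+\kappa|d|^2,
$$

$$
\hat Jd=Jd-(\hat\pi\cdot Jd)e,\qquad \hat Bd=BPd-(\hat\pi\cdot BPd)e .
$$

Then $\hat\pi>0$, and $\hat\pi$ annihilates both $\hat J$ and $\hat B$. For $\omega\in W$ we have $\omega\cdot\hat Jd=0$ and $\omega\cdot\hat Bd=\omega\cdot BPd$. Multiplying $\hat Jd=0$ by $\pi$ shows that $\ker\hat J=K$. Also,

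$$
\hat\pi\cdot Jd=\frac{\epsilon}{1+p\epsilon}\,e\cdot Jd\le M(y)+p\epsilon C|d|^2,
$$

so that

$$
M(y)+\vartheta_j(y)\ge\epsilon|y-y_j|^2\qquad(y\in Y). \tag{6}
$$

Fix smooth functions $\chi_j\ge0$, independent of $\epsilon$, with $\sum_j\chi_j=1$ and $\chi_j=1$ near $y_j$. For $\tau>0$ put

$$
a(y)=\sum_j\chi_j(y)\,[\vartheta_j(y)e+\tau\hat B_j(y-y_j)],\qquad e\in\mathbf R^{q+1}.
$$

Note that $a(y_j)=0$. We claim that, for small $\tau$, the $y_j$ are the only points of $Y$ with $G+a\le0$.

Suppose other such points exist for a sequence $\tau_k\to0$. By (6), their distance to $\{y_1,\dots,y_s\}$ tends to zero. Along a subsequence they have the form $y_j+d_k$, with $0\neq d_k\to0$ and $d_k/|d_k|\to z$. The components in $I$ give

$$
\hat Jd_k+\tau_k\hat Bd_k+\tfrac12H(d_k)+\kappa|d_k|^2e\le o(|d_k|^2). \tag{7}
$$

Hence $\hat Jz\le0$. Since $\hat\pi>0$ annihilates $\hat J$, we get $\hat Jz=0$. So $z\in K$ and $d_k-Pd_k=o(|d_k|)$.

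Choose $\omega_k$ by (E2) for the vector $Pd_k$, and put $\lambda_k=\hat\pi+\omega_k/(1+p\epsilon)$. Then

$$
\lambda_k\ge0,\qquad e\cdot\lambda_k=1,\qquad \lambda_k\cdot\hat Jd_k=\lambda_k\cdot\hat Bd_k=0,\qquad \lambda_k\cdot H(Pd_k)\ge-\kappa|d_k|^2.
$$

Multiplying (7) by $\lambda_k$ gives $\frac\kappa2|d_k|^2\le o(|d_k|^2)$, a contradiction. The claim follows, so the perturbed solution set is $\{y_1,\dots,y_s\}$.

The perturbed Jacobian at $y_j$ is $\hat J+\tau\hat B$, which $\hat\pi$ annihilates. Let $d$ lie in its kernel. Multiplication by $BPd\in W$ gives $BPd=0$. Hence $\hat Jd=0$, $d\in K$ and $Bd=0$. By (E1), the perturbed Hessian form satisfies

$$
\hat\pi\cdot H(d)+2\kappa|d|^2\ge\kappa|d|^2 .
$$

Thus $\hat\pi$ is strict. Now let $\epsilon\to0$, each time choosing $\tau$ so small that the claim holds and $\tau\|\hat B_j\|\le\epsilon$ for all $j$. □

We can now state the principal result on $v$. Fix $n,m,q$, the set $Y$, and $2\le r\le\infty$. Give the space $\mathcal D$ of $C^r$ data the topology of locally uniform convergence of derivatives up to order $r$. It is a Fréchet space, so its residual subsets are dense.

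**Theorem 2** *There is a residual set $\mathcal G\subset\mathcal D$ such that, for all data in $\mathcal G$:*

*(a) every essential configuration is a limit of strict configurations of the same data;*

*(b) at every admissible $x$,*

$$
N_E(x,v(x))=\{0\}\cup\{\gamma\,\nu(x,y;\pi)\mid\gamma>0,\ y\in O(x),\ \pi\in\Pi^e(x,y)\}. \tag{8}
$$

*Formula (8) also holds with $\Pi^*$ in place of $\Pi^e$.*

**Proof.** *Step 1: transversality.* For index sets $I_1,\dots,I_s$ containing $0$, consider

$$
\Psi(w,y_1,\pi^1,\dots,y_s,\pi^s)=\Big(G_{I_j}(w,y_j),\ \sum_{i\in I_j}\pi_i^j\nabla_yG_i(w,y_j)\Big)_{j=1}^s .
$$

Its domain is the manifold on which the $y_j$ are distinct, $\pi^j\in\mathbf R^{I_j}$ and $e\cdot\pi^j=1$. For a positive integer $R$, let $\mathcal T_{s,R}$ be the set of data for which, for all index sets, $D\Psi$ is onto at every zero of $\Psi$ with

$$
|x|\le R,\qquad y_j\in Y,\qquad |y_j-y_{j'}|\ge1/R\ \ (j\ne j'),\qquad \pi^j\ge0 .
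$$

This set is open by compactness.

It is also dense. Approximate the data by $C^\infty$ data, and add to each $g_i$ a polynomial in $y$ of degree at most $2s$. Such polynomials take arbitrary values and gradients at $s$ distinct points, and $\pi^j\ne0$. So $\Psi$ is a submersion when their coefficients are counted among its variables. By the parametric form of Sard's theorem, $0$ is a regular value of $\Psi$ for almost all coefficients.

*Step 2: strict configurations persist.* For each $s$, take a countable base of open sets $\mathcal V$ in the space of tuples $(x;y_1,\pi^1;\dots;y_s,\pi^s)$ with distinct $y_j$. Choose it so that on each $\mathcal V$ we have $|x|<R$ and $|y_j-y_{j'}|>1/R$, for some $R=R(\mathcal V)$. Let $\mathcal O_{\mathcal V}$ be the set of data in $\mathcal T_{s,R}$ having a strict configuration in $\mathcal V$. We show that $\mathcal O_{\mathcal V}$ is open.

A strict configuration, with $t=v(x)$ and $I_j=I(x,y_j)$, is a zero of $\Psi$. By the implicit function theorem, nearby data have a nearby zero $(\tilde w,\tilde y_j,\tilde\pi^j)$, with $\tilde\pi^j>0$ on $I_j$. The constraints outside $I_j$ remain inactive at $\tilde y_j$.

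Form the function (5) from the new data, $\tilde w$ and $\tilde\pi^j$, keeping the original $\rho$. On a fixed small open ball about $y_j$, its Hessian is positive definite and $\rho|G_i|\le\tilde\pi^j_i$ for $i\in I_j$. The function is thus positive on this ball except at $\tilde y_j$. But it equals $\sum_{i\in I_j} G_i(\tilde\pi_i^j+\rho G_i)$, which is nonpositive wherever $G\le0$. So $\tilde y_j$ is the only point of the ball with $G\le0$.

On the compact remainder of $Y$, the inequality $\max_iG_i>0$ persists. The new zero is therefore a strict configuration in $\mathcal V$.

*Step 3: the residual set.* Let $\mathcal G$ be the intersection of all the $\mathcal T_{s,R}$, with the boundaries of all the $\mathcal O_{\mathcal V}$ removed. The boundary of an open set is nowhere dense, so $\mathcal G$ is residual.

Suppose that data in $\mathcal G$ have an essential configuration in $\mathcal V$. By Lemma 3 and the openness of $\mathcal T_{s,R}$, these data lie in the closure of $\mathcal O_{\mathcal V}$. They are not on its boundary, so they lie in $\mathcal O_{\mathcal V}$. This proves (a).

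Part (a) with $s=1$, together with Lemma 2, gives the inclusion $\supset$ in (8). Surjectivity of $D\Psi$ makes the gradients $\nabla_{(w,y)}G_i$, $i\in I$, independent. Hence $\nu(x,y;\pi)\ne0$ for all $\pi\in\Lambda$, and $\tau>0$ in Theorem 1. This gives the inclusion $\subset$, even with $\Pi^*$. □

Consider now the qualification

$$
(CQ)\qquad \pi_0>0\quad\text{for all }y\in O(x),\ \pi\in\Pi^*(x,y),
$$

and, when it holds, the set

$$
\Xi(x)=\operatorname{co}\{\nabla_xL(x,y;\pi)/\pi_0\mid y\in O(x),\ \pi\in\Pi^*(x,y)\}.
$$

**Corollary 1** *Let $x$ be admissible. Under (CQ), $v$ is Lipschitz near $x$ and $\partial v(x)\subset\Xi(x)$. For data in $\mathcal G$, (CQ) is also necessary for $v$ to be Lipschitz near $x$, and it implies $\partial v(x)=\Xi(x)$.*

**Proof.** Combine (F2) with Theorems 1 and 2, recalling that $\nu\neq0$ for data in $\mathcal G$. □

The condition that $\Pi_0^2=\{0\}$ on $O(x)$ implies (CQ), but not conversely. Take $f=y^2$, $g_1=x-y^2$ and $Y=[-1,1]$, at $x=0$. The singular multiplier passes both Rockafellar's test and the sign test. Yet $\delta=1$, so essential multipliers satisfy $\pi_0\ge\pi_1$.

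Even for nongeneric problems, no essential multiplier can be dropped from an estimate of $N_E$ that is to hold for all parametrizations.

**Corollary 2** *Let $x=(x',a)$ and $g_i(x,y)=\tilde g_i(x',y)+a_i(y)$ for $0\le i\le q$. Here the $\tilde g_i$ are arbitrary $C^2$ functions, and the $a_i$ range over all polynomials of degree at most two. Then (8) holds at every admissible $x$, and distinct pairs $(y,\pi)$ give distinct rays.*

**Proof.** The $a$-component of $\nu$ is the functional $a\mapsto\sum_i\pi_ia_i(y)$. It is nonzero, and its ray determines $(y,\pi)$. Theorem 1 gives one inclusion. Lemmas 3 and 2 give the other, since for $s=1$ the perturbations in Lemma 3 are changes of the parameter. □

**Example 1.** Let $Y$ be the unit ball of $\mathbf R^2$, and let

$$
f=y_1,\qquad g_1=y_2^2-y_1,\qquad g_2=x_1+x_2y_2-y_2^2-y_1 .
$$

Here $O(0)=\{0\}$, $\delta=1$, and $\Lambda=\{\frac12(1,1-\mu,\mu)\mid0\le\mu\le1\}$. On $K$ the Hessian form is $(1-2\mu)y_2^2$. Hence $\partial v(0)\subset[0,\frac12]\times\{0\}$.

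The two constraint gradients are independent at points arbitrarily near the origin. So $\Pi^2$ contains all multipliers and yields $[0,1]\times\{0\}$. In particular, the equality (19) stated by Chen and Florian fails here.

The gap is stable. The four equations $g_i=0$ and $\det(\nabla_yf,\nabla_yg_i)=0$, $i=1,2$, have a nonsingular solution at $(x,y)=0$, which persists under $C^2$-small changes of the data. A strict multiplier near $\mu=\frac14$ persists too, so the argument of Step 2 shows that the new $y$ is the unique second level solution. The multipliers near $\mu=1$ keep negative curvature. They also stay in $\Pi^2$, because $\det(\nabla_yg_1,\nabla_yg_2)$ keeps a nonzero differential.

**Example 2.** For $z\in\mathbf R^2$ write $z^2=(z_1^2-z_2^2,\,2z_1z_2)$. Let $y=(z,u)$ range over the unit ball of $\mathbf R^4$, and consider

$$
\min\ u_1+u_2-|z|^2+|z|^4\qquad s.t.\qquad -u\le z^2+x\le u .
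$$

Similar families of forms appear in Anitescu (2000). We have $O(0)=\{0\}$ and, for small $x$,

$$
-|x|\le v(x)\le-|x|+|x|^2. \tag{9}
$$

The lower bound follows from the triangle inequality, and the upper bound from the choice $z^2=-x$.

At the origin, $K$ is the $z$-plane. The multipliers are parametrized by $\lambda=\nabla_xL/\pi_0\in[-1,1]^2$, and $W$ is identified, up to scale, with the $\lambda$-plane. The Hessian form is a positive multiple of $\lambda\cdot z^2-|z|^2$. The whole square passes Rockafellar's test and the sign test. We show that *the essential multipliers form the unit circle*.

Let $\bar\lambda$ be essential. Its form has a negative eigenvalue, so the maps in Definition 1 are nonzero for small $\epsilon$. Normalize them and pass to a limit $B\ne0$. For each unit $z$, some $\lambda$ in the square then satisfies

$$
(\lambda-\bar\lambda)\cdot Bz=0,\qquad\lambda\cdot z^2\ge1 .
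$$

Let $z$ tend to $(1,0)$ from either side. In the limit, the first equation holds at a point $(1,\lambda_2)$ with $\lambda_2\ge0$ and at one with $\lambda_2\le0$. It therefore holds at $\lambda=(1,0)=z^2$. The same argument applies when $z^2$ is $(-1,0)$ or $(0,\pm1)$.

Put $Q(z)=z^2-|z|^2\bar\lambda$. The cubic form $Q(z)\cdot Bz$ vanishes on four lines, hence identically. The two components of $Q$ are independent, so the components $b_1,b_2$ of $B$ are independent too. Thus $Q=b_0\,(b_2,-b_1)$ for a linear form $b_0$. So $Q$ has a nontrivial zero, and $|\bar\lambda|=1$.

Conversely, if $|\bar\lambda|=1$, then $Q$ has such a factorization. The injective map $B=(b_1,b_2)$ and the choice $\lambda=z^2/|z|^2$ satisfy Definition 1.

The forms on the circle and those at the corners all have exactly one negative eigenvalue. So no bound on the number of negative eigenvalues describes $\Pi^e$, or even its convex hull. No multiplier here is positive semidefinite on $K$, so the augmentable multipliers in formula (23) of Chen and Florian cannot serve in general either.

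## 4 Optimality Conditions for the General BLPP

A mean value argument turns directions into normals.

**Lemma 4** *Let $w_k\in E$ and $b_k\notin E$ both tend to $w_0$, and let $(w_k-b_k)/\sigma_k\to h$ with $\sigma_k>0$. Then $\zeta\cdot h\le0$ for some unit vector $\zeta\in N_E(w_0)$.*

**Proof.** Along the segment from $b_k$ to $w_k$, the distance to $E$ is Lipschitz and falls from a positive value to zero. So it has a negative derivative at some interior point $b\notin E$ of the segment. Let $c_k\in E$ be nearest to $b$, and put $\zeta_k=(b-c_k)/|b-c_k|$. This is a regular normal at $c_k$, and $c_k\to w_0$.

The distance to $E$ is at most the distance to $c_k$, with equality at $b$. Their derivatives along the segment agree there, so $\zeta_k\cdot(w_k-b_k)<0$. Pass to a subsequential limit. □

Let $(x_0,y_0)$ be a local solution of $(P1)$, with $x_0$ admissible. We consider two situations, each with its own set $\Omega$.

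**(H1)** There are a set $\Omega\ni(x_0,y_0)$ and $\alpha>0$ such that $F+\alpha(f-v)\ge F(x_0,y_0)$ on $\Omega$ near $(x_0,y_0)$.

**(H2)** A closed ball $U\subset\operatorname{int}Y$ centred at $y_0$ contains no other point of $O(x_0)$. Here $\Omega$ is the set of $(x,y)$ such that $l(x,y)\le0$ and $y$ minimizes $f(x,\cdot)$ over $Y(x)\cap U$.

When $\Omega$ is the constraint region $S=\{(x,y)\mid l(x,y)\le0,\ y\in Y(x)\}$, (H1) is the penalty form of partial calmness. Smaller sets $\Omega$ allow for the combined approach of Ye and Zhu (2010). Condition (H2) involves no calmness. It separates $y_0$ from its competitors, as Mirrlees (1999) does.

Let $T$ be the contingent cone to $\Omega$ at $(x_0,y_0)$. Following Gfrerer (2019), we use the cone $N_T(0)$. It is contained in the limiting normal cone to the closure of $\Omega$, and it is the polar of $T$ when $T$ is convex.

**Theorem 3** *Let $(x_0,y_0)$ be a local solution of $(P1)$ with $x_0$ admissible, and assume (H1) or (H2). Then there are at most $n+2$ pairs $z_j\in O(x_0)$, $\pi^j\in\Pi^*(x_0,z_j)$, and numbers $\gamma_0,\gamma_j\ge0$, not all zero, such that*

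$$
0\in\gamma_0\nabla F(x_0,y_0)+\sum_{j\ge1}\gamma_j\Big[\pi_0^j\nabla f(x_0,y_0)-\big(\nabla_xL(x_0,z_j;\pi^j),0\big)\Big]+N_T(0). \tag{10}
$$

*Under (H1), $\alpha\gamma_0=\sum_{j\ge1}\gamma_j\pi_0^j$. Under (H2), all $z_j$ differ from $y_0$.*

**Proof.** Put $w_0=(x_0,v(x_0))$ and $Ad=(d_x,\nabla f(x_0,y_0)\cdot d)$. The bracket in (10) equals $-A^T\nu(x_0,z_j;\pi^j)$. If some eligible pair has $\nu=0$, take it alone, with $\gamma_0=0$ and $\gamma_1=1$. Assume from now on that there is no such pair.

For $d\in T$, choose points $(x_k,y_k)=(x_0,y_0)+\sigma_kd_k\in\Omega$ with $\sigma_k\downarrow0$ and $d_k\to d$. Put $b_k=(x_0,v(x_0)-\sigma_k^2)\notin E$.

Suppose (H1) holds. Let $\mathcal N$ be the compact set of unit vectors in $N_E(w_0)$. For large $k$, the points

$$
w_k=\big(x_k,\ f(x_k,y_k)+[F(x_k,y_k)-F(x_0,y_0)]/\alpha\big)
$$

lie in $E$. Lemma 4 gives $\zeta=(\xi,-\lambda)\in\mathcal N$ with $(\lambda\nabla F/\alpha-A^T\zeta)\cdot d\ge0$. By (F3), some $\zeta=(\xi,-\lambda)\in\operatorname{co}\mathcal N$ satisfies

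$$
0\in\lambda\nabla F/\alpha-A^T\zeta+N_T(0).
$$

By Carathéodory's theorem, $\zeta$ is a convex combination of at most $n+2$ elements of $\mathcal N$. By Theorem 1, each is a positive multiple of some $\nu(x_0,z_j;\pi^j)$. This gives (10) with $\gamma_0=\lambda/\alpha$.

Suppose (H2) holds. Let $v'$ and $E'\subset E$ be the marginal function and epigraph obtained when $Y$ is replaced by $Y'=Y\setminus\operatorname{int}U$. If $O(x_0)=\{y_0\}$, then $w_0\notin E'$, and we put $\mathcal N'=\emptyset$. Otherwise $x_0$ is admissible for $Y'$, with solution set $O(x_0)\setminus\{y_0\}$, and we let $\mathcal N'$ be the set of unit vectors in $N_{E'}(w_0)$.

If $\nabla F\cdot d<0$, local optimality implies $y_k\notin O(x_k)$ for large $k$. A better second level point must lie outside $U$, so $(x_k,f(x_k,y_k))\in E'$. Lemma 4, applied to $E'$, gives $\zeta\in\mathcal N'$ with $-A^T\zeta\cdot d\ge0$. Thus (F3) applies to $\operatorname{co}(\{\nabla F\}\cup-A^T\mathcal N')$. Carathéodory's theorem and Theorem 1 for $Y'$ finish the proof. □

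The next corollary puts the result in the form (1).

**Corollary 3** *Assume (H1) with $\Omega=S$, and (CQ) at $x_0$. Assume also Abadie's qualification for $S$, that is, $T$ equals the linearized cone of $l\le0$, $g\le0$ at $(x_0,y_0)$. Then there are $\xi\in\Xi(x_0)$ and $\theta,\eta\ge0$ such that, at $(x_0,y_0)$,*

$$
\nabla F+\alpha[\nabla f-(\xi,0)]+\theta^T\nabla g+\eta^T\nabla l=0,\qquad\theta\cdot g=0,\qquad\eta\cdot l=0 .
$$

*For data in $\mathcal G$, the set $\Xi(x_0)$ is exactly $\partial v(x_0)$.*

**Proof.** By (CQ), $\gamma_0>0$. Divide (10) by $\gamma_0$ and describe the polar of $T$ by Farkas' lemma. The last statement is Corollary 1. □

We turn to the converse of Theorem 3 and the cone of feasible directions. Let $x_0$ be admissible, let $y_0\in O(x_0)$, and suppose $l(x_0,y_0)<0$. Local optimality is no longer assumed. Suppose $y_0$ is *nondegenerate*: the active constraint gradients in $y$ are independent, and strict complementarity and the second-order sufficient condition hold. No such assumption is made on the other points of $O(x_0)$.

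By the classical sensitivity theorem (Fiacco, 1976), for a small ball $U$ and $x$ near $x_0$, the function $f(x,\cdot)$ has a unique minimizer $y(x)$ on $Y(x)\cap U$, and $y(\cdot)$ is $C^1$. Put

$$
\varphi(x)=f(x,y(x)),\qquad\Phi(x)=F(x,y(x)).
$$

Then $\nabla\varphi(x)=\nabla_xL(x,y(x);\bar\pi)/\bar\pi_0$, where $\bar\pi$ is the multiplier at $y(x)$.

Keep the notation $v',E',\mathcal N'$ from the last proof. Near $(x_0,y_0)$, the feasible region of $(P1)$ is the graph of $y(\cdot)$ over

$$
X_0=\{x\mid\varphi(x)\le v'(x)\}.
$$

Under (H2), $T$ is the graph of $\nabla y(x_0)$, so (10) becomes

$$
\gamma_0\nabla\Phi(x_0)+\sum_{j\ge1}\gamma_j\big[\pi_0^j\nabla\varphi(x_0)-\nabla_xL(x_0,z_j;\pi^j)\big]=0. \tag{11}
$$

We say that (11) *holds* if it is satisfied by finitely many $z_j\in O(x_0)\setminus\{y_0\}$, essential $\pi^j$, and a nonzero vector $\gamma\ge0$.

A direction $d$ is *stably feasible* if there is $\epsilon>0$ such that $x+\sigma d'\in X_0$ whenever $x\in X_0$, $|x-x_0|<\epsilon$, $|d'-d|<\epsilon$ and $0<\sigma<\epsilon$. These are the hypertangents to $X_0$ in the sense of Clarke (1983). They form an open cone.

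**Theorem 4** *Let $x_0$ be admissible, let $y_0\in O(x_0)$ be nondegenerate, and let $l(x_0,y_0)<0$. For data in $\mathcal G$ and every $C^1$ function $F$:*

*(a) a direction $d$ is stably feasible if and only if*

$$
\pi_0\nabla\varphi(x_0)\cdot d<\nabla_xL(x_0,z;\pi)\cdot d\quad\text{for all }z\in O(x_0)\setminus\{y_0\},\ \pi\in\Pi^e(x_0,z); \tag{12}
$$

*(b) condition (11) holds if and only if no stably feasible $d$ has $\nabla\Phi(x_0)\cdot d<0$.*

*The two "if" statements are true for all $C^2$ data.*

**Proof.** Let the data be arbitrary, and suppose $d$ is not stably feasible. There are $x_k\to x_0$ in $X_0$, $\sigma_k\downarrow0$ and $d_k\to d$ such that $x_k'=x_k+\sigma_kd_k\notin X_0$. Then

$$
(x_k',\varphi(x_k'))\in E',\qquad(x_k,\varphi(x_k)-\sigma_k^2)\notin E'.
$$

Lemma 4 gives $(\xi,-\lambda)\in\mathcal N'$ with $(\lambda\nabla\varphi(x_0)-\xi)\cdot d\ge0$. By Theorem 1 for $Y'$, (12) fails. This proves "if" in (a).

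If no stably feasible direction is a descent direction, the same argument shows that the compact set

$$
\operatorname{co}\big(\{\nabla\Phi(x_0)\}\cup\{\lambda\nabla\varphi(x_0)-\xi\mid(\xi,-\lambda)\in\mathcal N'\}\big)
$$

has a nonnegative support function. It therefore contains zero, and (11) follows as in Theorem 3. This proves "if" in (b).

Now let the data lie in $\mathcal G$. We first record an independence property. Let $x$ be admissible and near $x_0$, and let $y(x)$ and $z\ne y(x)$ both belong to $O(x)$. Then the functions

$$
f(x,z)-\varphi(x),\qquad g_i(x,z)\quad(i\in I(x,z)\setminus\{0\}) \tag{13}
$$

have independent gradients with respect to $(x,z)$. Indeed, suppose a combination with coefficients $\mu_i$ vanishes. By the formula for $\nabla\varphi$, the function

$$
\sum_i\mu_iG_i(w,z)-\frac{\mu_0}{\bar\pi_0}\sum_i\bar\pi_iG_i(w,y)
$$

then has zero gradient with respect to $(w,y,z)$. Surjectivity of $D\Psi$ for $s=2$ forces $\mu=0$.

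Let $d$ be stably feasible, and take $z,\pi$ as in (12). Put $c=\pi_0\nabla\varphi(x_0)-\nabla_xL(x_0,z;\pi)$. The independence property gives $c\ne0$.

The multiplier at $y_0$ is strict, hence essential. Theorem 2(a) provides strict configurations $(x_k;y(x_k),\bar\pi^k;z_k,\pi^k)$ with $(x_k,z_k,\pi^k)\to(x_0,z,\pi)$. By Lemma 2 for $Y'$, the vector $\nu_k=\nu(x_k,z_k;\pi^k)$ is a regular normal to $E'$ at $(x_k,\varphi(x_k))$.

Suppose $c\cdot d>0$, and fix a large $k$. Then $\nu_k\cdot(-d,-\nabla\varphi(x_k)\cdot d)>0$. So for small $\sigma>0$ the point $(x_k-\sigma d,\varphi(x_k-\sigma d))$ lies outside $E'$, and $x_k-\sigma d\in X_0$. Stable feasibility now puts $x_k$ in the interior of $X_0$.

However, by independence, all the functions (13) are negative at some points $(x,z')$ arbitrarily close to $(x_k,z_k)$. Such $x$ lie outside $X_0$, a contradiction.

Hence $c\cdot d\le0$ on the open cone of stably feasible directions. Since $c\ne0$, the inequality is strict, which is (12). Finally, if $d$ is stably feasible and $\nabla\Phi(x_0)\cdot d<0$, the left side of (11) has a negative product with $d$ for every allowed choice of multipliers. So (11) cannot hold. □

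**Example 3.** Let $Y$ consist of the ball of Example 2, with its data, and a disjoint ball centred at $y_0$. On the second ball put $f=|y-y_0|^2-2x_2$ and $g_i=-1$, and extend the data smoothly. Let $F=c_1x_1+c_2x_2$ and $x_0=0$.

Condition (11) says that $c$ lies in the convex cone generated by the vectors $\lambda+(0,2)$. With $\Pi^2$, $\lambda$ ranges over the square and the condition is $|c_1|\le c_2$. With essential multipliers, $\lambda$ ranges over the circle and the condition is

$$
\sqrt3\,|c_1|\le c_2 .
$$

By (9), $X_0$ is given by $2x_2\ge|x|-O(|x|^2)$. So $(0,y_0)$ is a strict local solution when $\sqrt3|c_1|<c_2$, and is not a local solution when $\sqrt3|c_1|>c_2$. For $F=x_1+x_2$, the conditions based on $\Pi^2$ accept a nonoptimal point which Theorem 3 rejects.

## 5 Two Special Classes of BLPPs

### 5.1 Second Levels with a Semidefinite Multiplier

If one multiplier satisfies the usual second-order condition on $K$, then Definition 1 reduces to counting eigenvalues. Let $\operatorname{ind}\pi$ be the number of negative eigenvalues of $\pi\cdot H$ on $K$. Bounds on this number are known as necessary conditions for a single abnormal minimum; see Arutyunov (1998) and Arutyunov and Karamzin (2007).

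**Proposition 1** *We have $\Pi^e\subset\{\pi\in\Lambda\mid\operatorname{ind}\pi\le\max(\delta-1,0)\}$. Equality holds if some $\bar\lambda\in\Lambda$ satisfies $\bar\lambda\cdot H\ge0$ on $K$.*

**Proof.** The case $\delta=0$ was settled after Definition 1, so let $\delta\ge1$.

Suppose $\pi$ is essential and $\pi\cdot H(z)\le-c|z|^2$, with $c>0$, on a $\delta$-dimensional subspace $Z\subset K$. Take $\epsilon<c$. By (E1), $B$ maps $Z$ isomorphically onto $W$.

Every homogeneous quadratic map of a nonzero finite-dimensional real space into itself sends some $z\ne0$ to a multiple of $z$ (Kaplan and Yorke, 1979). Apply this to $(B|_Z)^{-1}P_WH$, where $P_W$ is the orthogonal projection onto $W$. For the resulting $z$, the equation $\omega\cdot Bz=0$ implies $\omega\cdot H(z)=0$. Then (E2) gives $\pi\cdot H(z)\ge-\epsilon|z|^2$, a contradiction.

Conversely, let $\operatorname{ind}\pi\le\delta-1$. Choose $B$ whose kernel is spanned by the eigenvectors with nonnegative eigenvalues, and whose range lies in $W\cap(\bar\lambda-\pi)^\perp$. Then (E1) holds, and (E2) holds with $\omega=\bar\lambda-\pi$. □

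For such problems the exact formulae (8) and (12) require only linear algebra at each multiplier. Example 2 shows that the inclusion can be strict when no semidefinite multiplier exists. If the second level is convex, every multiplier is essential.

### 5.2 Min-Max Problems

Let $F=-f$, and let the first level constraint be $x\in X=\{x\mid l(x)\le0\}$. The problem is then to maximize $v$ over $X$.

**Corollary 4** *If an admissible $x_0$ locally maximizes $v$ over $X$, then there are at most $n+2$ pairs $z_j\in O(x_0)$, $\pi^j\in\Pi^*(x_0,z_j)$, and weights $\gamma_j\ge0$ with sum one, such that*

$$
\sum_j\gamma_j\nabla_xL(x_0,z_j;\pi^j)\in N_X(x_0).
$$

**Proof.** For any $y_0\in O(x_0)$, (H1) holds with $\Omega=X\times\mathbf R^m$ and $\alpha=1$. The terms in $\nabla F$ and $\nabla f$ cancel in (10). The $\gamma_j$ with $j\ge1$ cannot all vanish, since $\gamma_0=\sum_j\gamma_j\pi_0^j$. □

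This is a rule of the type given by Jongen, Rückmann and Stein (1998), with the Fritz John multipliers restricted to essential ones.

## 6 Conclusion

Essential multipliers are determined by two derivatives of the second level problem at one point. They suffice for the optimality conditions of Theorem 3. For generic data they give the normal cone to the epigraph of $v$ exactly, at all admissible parameters. They also give the stably feasible directions at points with a nondegenerate second level solution.

The results have limits. Theorem 3 needs (H1) or (H2). Theorem 4 characterizes stationarity with respect to stably feasible directions, which is weaker than local optimality. Directional conditions, or formulae for the directional derivative of $v$ where these are available (Bonnans and Shapiro, 2000), can give further information at a particular point. Genericity is meant in the sense of Baire category. Extending Theorem 4 to a degenerate $y_0$, and finding efficient tests for Definition 1 beyond Proposition 1, are left for further work.
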